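# Moments of Polylogarithmic Order Approximate the Expected Recourse for Strongly Log-Concave and Related Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many moments are needed to approximate the expected recourse of a two-stage stochastic linear program with fixed, complete recourse and $s$ second-stage variables. Let the right-hand side be an affine function of a vector $\omega$ that has a log-concave density relative to the standard normal distribution. We show that every distribution sharing the mixed moments of $\omega$ up to order $(\log(4s)/\epsilon)^C$ gives the same expected recourse to within $\epsilon\sigma$, at every first-stage decision. Here $C$ is an absolute constant and $\sigma$ is the expected recourse cost of the corresponding centered normal disturbance. No independence is assumed, and the order depends neither on the dimension of $\omega$ nor on the coefficients of the program.

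With a further factor $e^{C/\epsilon^2}$ in the order, the result holds for every distribution, discrete or continuous, whose conditional covariance given any observation in white normal noise is at most the identity. Examples show that an order proportional to $\log s$ is necessary and that subgaussian tails alone are not sufficient. The proof rests on dimension-free polynomial approximation theorems for these distributions.

## 1 Introduction

A two-stage stochastic linear program consists of a *master problem*

$$\min\{c^\top x+\Phi(x):\ Ax=b,\ x\ge0\}\tag{1}$$

and a *recourse problem*

$$\phi(z)=\min\{q^\top y:\ Wy=z,\ y\ge0\},\tag{2}$$

which are linked by

$$\Phi(x)=E\,\phi(Tx-\xi),\qquad \xi=\xi_0+B\omega .\tag{3}$$

Here $W\in\Re^{r\times s}$ and $B\in\Re^{r\times N}$, and only $\omega\in\Re^N$ is random. We assume throughout that the recourse is *complete*, meaning that $\phi$ is finite everywhere. Then $r\le s$, the function $\phi$ is sublinear, and the dual feasible set $\{u:W^\top u\le q\}$ is a nonempty polytope.

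Birge, Pollock and Qi [4] replaced the equations of (2) by a quadratic penalty in order to make $\Phi$ smooth. They closed by suggesting that this device might yield approximations based on known moments. Behind that suggestion is the question of how much the moments of $\omega$ say about $\Phi$ at all.

Moments have long been used to bound $\Phi$ (see the survey [20]) and to generate scenarios [13, 21]. One reason is that evaluating $\Phi$ to high accuracy is #P-hard [7, 12]. Even the sharp upper bound from two moments is NP-hard to compute [3]. Convexity alone offers little hope in high dimension, because a general convex integrand requires moments of order proportional to $N$ (Example 1).

We show that a linear recourse function requires far fewer. Let $G$ be a standard normal vector in $\Re^N$, independent of everything else. We measure errors in units of

$$\sigma=E\,\phi(BG).\tag{4}$$

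When $\omega$ is standard normal, $\sigma$ is exactly the largest error of Jensen's first-moment bound over all values of $Tx-\xi_0$.

Suppose that $\omega$ has a density $e^{-V}$ with $V(v)-\|v\|^2/2$ convex, and let $0<\epsilon\le1/2$. Let $\omega'$ be any random vector with the same mixed moments up to order $(\log(4s)/\epsilon)^C$, and define $\Phi'$ by (3) with $\omega'$ in place of $\omega$. Our main result, Theorem 4, gives

$$|\Phi'(x)-\Phi(x)|\le\epsilon\sigma\qquad\text{for all }x.\tag{5}$$

With a further factor $e^{C/\epsilon^2}$ in the order, the theorem covers all the *regular* distributions defined in Section 2. These include random spanning trees and suitably scaled high-temperature Ising models. The constant $C$ that we obtain is large, so the result is an asymptotic one.

The closest earlier ideas occur in lower bounds on the size of linear and semidefinite formulations. Lee, Raghavendra and Steurer [18] replace the factors of a slack matrix [26] by sums of squares of low degree. Such bounds have recently been made exponential [17], also by means of bounded independence [11]. These arguments are set on a discrete cube. The same is true of the smoothing estimate of Mendel and Naor [22], of which our Theorem 2 is an analogue, and of the pseudorandom generator for polytopes in [24]. We claim no priority for independent components. For dependent distributions, the moment-matching theorems that we know [15, 16] need an order that grows at least polynomially with the number of linear forms on which the integrand depends.

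The contribution here is the removal of independence. A product measure has a noise operator that is diagonal in an orthogonal expansion by degree, and no such expansion is available for a general dependent measure. We use a convexity property of the heat flow instead. Klartag and Putterman [14] found this property for log-concave measures. We apply it to auxiliary measures that need not be log-concave.

Section 2 describes the distributions and a quadratic recourse function built from their moments. Section 3 proves the polynomial approximation theorems. Section 4 applies them to (2), to that function and to chance constraints, and gives two examples. Section 5 concludes.

## 2 The Distribution and the Quadratic Recourse Function

Write $S_tf(v)=Ef(v+\sqrt t\,G)$. For a finite signed measure $\nu$, let $\nu_t$ be its convolution with the law of $\sqrt t\,G$. For $t>0$ we identify $\nu_t$ with its density. Thus $\int S_tf\,d\nu=\int f\,d\nu_t$. The total variation of $\nu$ is $\|\nu\|$.

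Let $\mathcal P_d$ be the polynomials of degree at most $d$, and let $\Sigma_d$ be the sums of squares of such polynomials. The operator $S_t$ fixes affine functions and maps $\mathcal P_d$ into itself. It also maps $\Sigma_d$ into itself, since an average of positive semidefinite Gram matrices is positive semidefinite.

For $\kappa\in\Re$, a finite measure is *$\kappa$-log-concave* if it has a density $e^{-V}$ with $V(v)-\kappa\|v\|^2/2$ convex. The value $V=+\infty$ is allowed. If $\kappa>0$, a $\kappa$-log-concave probability measure $m$ satisfies the Poincaré inequality

$$\operatorname{Var}_m f\le\kappa^{-1}\int\|\nabla f\|^2dm$$

by [6]. In particular its covariance is at most $I/\kappa$.

For a nonzero finite measure $m$, a point $w\in\Re^N$ and $t>0$, let $m^{w,t}$ be the probability measure proportional to $\exp(-\|v-w\|^2/2t)\,m(dv)$. If $m$ is the law of $\omega$, this is the conditional law of $\omega$ given $\omega+\sqrt t\,G=w$. Differentiation gives

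$$\nabla^2\log m_t(w)=t^{-2}\operatorname{Cov}(m^{w,t})-t^{-1}I.\tag{6}$$

We call a probability measure $\mu$ *regular* if

$$\operatorname{Cov}(\mu^{w,t})\preceq I\qquad\text{for all }w\text{ and all }t>0.\tag{7}$$

Conditions of this type are used in the study of concentration and of Markov chains [8, 10]. Any other constant bound in (7) can be absorbed by rescaling $\omega$ and $B$. The following distributions are regular.

- **Every $1$-log-concave probability measure.** Here $\mu^{w,t}$ is again $1$-log-concave. One example is a standard normal vector conditioned on a convex set. Another is the posterior from a standard normal prior and a log-concave likelihood.
- **The edge indicator vector of a uniform random spanning tree.** Here $\mu^{w,t}$ is a weighted spanning tree distribution, whose coordinates are negatively correlated [19] and have constant sum. Each row of its covariance therefore has absolute sum at most $1/2$.
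- **An Ising vector multiplied by $\sqrt\eta$.** The model on $\{-1,1\}^N$ has probabilities proportional to $\exp(v^\top Jv/2+h^\top v)$, with $0\preceq J\preceq(1-\eta)I$. By [9], its covariance is at most $I/\eta$ for every $h$. Passing to $\mu^{w,t}$ changes only $h$.

Let $\mu$ be regular. By (6), $\nabla^2\log\mu_t\preceq(t^{-2}-t^{-1})I$. Hence $\mu_2$ is $\frac14$-log-concave, $\mu_{10}$ is $\frac1{12}$-log-concave, and $\mu$ has moments of all orders.

Suppose also that $\mu$ has mean zero, and let $e$ be a unit vector. Applying the Poincaré inequality to $e^\top v$ and then to its square gives $\int(e^\top v)^4d\mu_2\le80$. Jensen's and Minkowski's inequalities now give, for every matrix $Q$,

$$\Big(\int\|Qv\|^4\,d\mu_t\Big)^{1/4}\le3\|Q\|_F,\qquad 0\le t\le2.\tag{8}$$

Our assumption on the law $P$ of $\omega$ is the following.

**(R)** *$P\le M\mu$, where $M\ge1$ and $\mu$ is regular with mean zero.*

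The zero mean is no restriction, since a translation can be absorbed in $\xi_0$. The factor $M$ permits, for example, conditioning on an arbitrary event of probability $1/M$. For $0<\epsilon\le1/2$ and $\ell\ge1$, put

$$k_C(\epsilon,\ell)=\begin{cases}(\ell/\epsilon)^C&\text{if }\mu\text{ is log-concave},\\ \ell^{\,C}e^{C/\epsilon^2}&\text{otherwise.}\end{cases}\tag{9}$$

In each statement below, $C$ is a sufficiently large absolute constant.

Let $\alpha=\max\{\|u\|:W^\top u\le q\}$, so that $\phi(z)\le\alpha\|z\|$ and $\sigma\le\alpha\|B\|_F$. Define

$$\Psi_d(x)=\inf_{h_1,\dots,h_s\in\Sigma_d}\ E\,q^\top h(\omega)+\alpha\big(E\|Wh(\omega)-Tx+\xi\|^2\big)^{1/2}.\tag{10}$$

This combines a quadratic penalty on the discrepancy, as in [4], with the polynomial decision rules of [1]. It depends only on the moments of $\omega$ up to order $4d$. With $\Psi_d$ in place of $\Phi$, problem (1) becomes a single convex program. That program has one second-order cone constraint and $s$ semidefinite blocks of order $\binom{N+d}{d}$.

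## 3 Polynomial Approximation of Smoothed Functions

We show that a slightly smoothed nonnegative function is extremely close to a sum of squares of low degree. By duality, the main task is to show that a signed measure with vanishing moments decays quickly under the heat flow. We prove this first at large times and then carry the estimate back to small times.

The following lemma adds a curvature term to the computation made in [14] for $\kappa=0$. Both signs of $\kappa$ will be needed.

**Lemma 1** *Let $m$ be a finite $\kappa$-log-concave measure with $\kappa\neq0$, and let $\nu=gm$ with $g\in L_2(m)$. Put $H(0)=\int g^2dm$ and $H(t)=\int\nu_t^2/m_t$ for $t>0$. If $0<t_1<t_2$ and $1+\kappa t_2>0$, then*

$$H(t_1)\le H(0)^{1-\theta}H(t_2)^{\theta},\qquad\theta=\frac{\log(1+\kappa t_1)}{\log(1+\kappa t_2)}.\tag{11}$$

**Proof.** Let $h=\nu_t/m_t$, so that $h(w)=\int g\,dm^{w,t}$. By Jensen's inequality, $g\mapsto h$ is a contraction from $L_p(m)$ to $L_p(m_t)$ for every $p\ge1$. In particular $H(t)\le H(0)$.

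Suppose first that $m$ has bounded support and that $g$ is bounded and nonzero. Then $H(t)>0$, because convolution with a normal density is injective. Write $m_t=e^{-V}$. On compact intervals of positive times, $h$ and each of its spatial derivatives are bounded, $\nabla^2V$ is bounded, and $m_t$ has normal tails. This justifies the differentiations and integrations by parts below.

For $t\le t_2$, the measure $m^{w,t}$ is $(\kappa+1/t)$-log-concave with $\kappa+1/t>0$. Hence (6) gives

$$\nabla^2V\succeq\frac{\kappa}{1+\kappa t}\,I.\tag{12}$$

Put $L=\Delta-\nabla V^\top\nabla$ and $\mathcal D=\partial_t-\frac12\Delta+\nabla V^\top\nabla$. Both $m_t$ and $\nu_t$ solve the heat equation, so $\mathcal Dh=0$. It follows that

$$\mathcal D(h^2)=-\|\nabla h\|^2,\qquad \mathcal D\|\nabla h\|^2=-\|\nabla^2h\|_F^2-2\,\nabla h^\top\nabla^2V\,\nabla h .$$

For $F=h^2$ and $F=\|\nabla h\|^2$ we have $\int LF\,dm_t=0$, and therefore $\frac{d}{dt}\int F\,dm_t=\int\mathcal DF\,dm_t$.

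Let $\mathcal E=\int\|\nabla h\|^2dm_t=-\int h\,Lh\,dm_t$. Then $H'=-\mathcal E$. Bochner's identity reads

$$\int(Lh)^2dm_t=\int\big(\|\nabla^2h\|_F^2+\nabla h^\top\nabla^2V\,\nabla h\big)dm_t .$$

Together with the Cauchy–Schwarz inequality and (12), it gives

$$\mathcal E'=-\int(Lh)^2dm_t-\int\nabla h^\top\nabla^2V\,\nabla h\,dm_t\le-\frac{\mathcal E^2}{H}-\frac{\kappa\,\mathcal E}{1+\kappa t}.$$

Thus $(1+\kappa t)\mathcal E/H$ is nonincreasing. Equivalently, $\log H$ is a convex function of $\kappa^{-1}\log(1+\kappa t)$. Apply convexity at $t_0<t_1<t_2$, use $H(t_0)\le H(0)$, and let $t_0\downarrow0$. This proves (11).

For general $m$ and bounded $g$, restrict $m$ to increasing balls. Restriction preserves $\kappa$-log-concavity. The integrands defining $H(t)$ converge pointwise and are dominated by $\|g\|_\infty^2m_t$, so (11) passes to the limit. The contraction property then extends it to all $g\in L_2(m)$. □

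**Theorem 1** *Let $m$ be a $\kappa$-log-concave probability measure with $\kappa>0$. If $g\in L_2(m)$ is orthogonal to $\mathcal P_{d-1}$, then, in the notation of Lemma 1,*

$$H(t)\le(1+\kappa t)^{-d}H(0)\qquad\text{for all }t>0.$$

**Proof.** Let $f$ be bounded and put $F=S_tf$. For a multi-index $a$, with Hermite polynomial $\mathrm{He}_a$, we have

$$\partial^aF(v)=t^{-|a|/2}E[f(v+\sqrt t\,G)\,\mathrm{He}_a(G)].$$

Bessel's inequality gives $\|\nabla^dF\|_F^2\le d!\,t^{-d}S_t(f^2)$.

Choose $p\in\mathcal P_{d-1}$ with $\int\partial^a(F-p)\,dm=0$ for all $|a|<d$. These equations are triangular in the coefficients of $p$, so they have a solution. Applying the Poincaré inequality $d$ times gives

$$\int(F-p)^2dm\le d!\,(\kappa t)^{-d}\int f^2dm_t .$$

Since $\int f\,d\nu_t=\int(F-p)g\,dm$, duality yields $H(t)\le d!\,(\kappa t)^{-d}H(0)$. Insert this bound for $H(t_2)$ in (11) and let $t_2\to\infty$. □

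The rate is best possible: equality holds for a normal measure and a Hermite polynomial of degree $d$.

We shall square our approximating polynomials, so we need approximation in $L_4$. On the dual side we must therefore allow $g\in L_{4/3}$. The next lemma does this at large times. It is a standard form of hypercontractivity, proved by the method of [5].

**Lemma 2** *Let $m$ be a $\kappa$-log-concave probability measure with $\kappa>0$. Let $\nu=gm$ and $t=2/\kappa$. Then $\int\nu_t^2/m_t\le\|g\|^2_{L_{4/3}(m)}$.*

**Proof.** Let $e^{-V}$ be the density of $m$, let $f$ be bounded, and put $F=S_tf$. The Cauchy–Schwarz inequality gives $F(v)^2\le S_t(f^2)(w)\,e^{\|v-w\|^2/t}$.

Take $w=(v+v')/2$. The exponent is then $\kappa\|v-v'\|^2/8$, which is at most $\frac12V(v)+\frac12V(v')-V(w)$. Hence

$$\big(F(v)^4e^{-V(v)}\big)^{1/2}\big(e^{-V(v')}\big)^{1/2}\le S_t(f^2)(w)\,e^{-V(w)}.$$

The Prékopa–Leindler inequality gives $\|S_tf\|_{L_4(m)}\le\|f\|_{L_2(m_t)}$. The assertion is the dual of this bound. □

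At small times the density need not lie in $L_2$. We get around this by building, at each time, a new reference measure with respect to which the density is bounded.

**Theorem 2** *Let $\mu$ be regular, $0<t,\tau\le1$ and $d\ge1$. For every Borel function $f$ with $|f|\le1$ there is $p\in\mathcal P_d$ such that*

$$\|S_tf-p\|_{L_4(\mu_\tau)}\le\exp\Big(-\frac d{15}\Big(\frac t{22}\Big)^{78}e^{-104/\tau}\Big).\tag{13}$$

*If $\mu$ is also log-concave, the factor $e^{-104/\tau}$ may be omitted.*

**Proof.** We may assume that the distance from $S_tf$ to $\mathcal P_d$ is positive. By the Hahn–Banach theorem, this distance equals $\int S_tf\,d\nu$ for some $\nu=g\mu_\tau$ that annihilates $\mathcal P_d$ and has $\|g\|_{L_{4/3}(\mu_\tau)}=1$. It is therefore at most $\|\nu_t\|$.

Put $D(a)=-\log\|\nu_a\|$. This function is nonnegative and nondecreasing, and we seek a lower bound on $D(t)$.

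*Step 1: a large time.* Every $\nu_a$ annihilates $\mathcal P_d$. The density of $\nu_{2-\tau}$ with respect to $\mu_2$ has $L_{4/3}$ norm at most one. By Lemma 2 with $\kappa=1/4$, the density of $\nu_{10-\tau}$ with respect to $\mu_{10}$ has $L_2$ norm at most one. Theorem 1 with $\kappa=1/12$ and time $12$ then gives $\|\nu_{22-\tau}\|^2\le2^{-d}$. Hence

$$D(22)\ge d/3.\tag{14}$$

*Step 2: a majorant.* Let $b(a)=0$ if $\mu$ is log-concave, and $b(a)=(\tau+a)^{-2}$ otherwise. In both cases $\nabla^2\log\mu_{\tau+a}\preceq b(a)I$. Put

$$K(a)=3/a+4b(a).$$

We claim that for every $a>0$ there is a $(-K(a))$-log-concave measure $m$ of mass at most one such that $|\nu_a|\le m$.

Write $\pi_w=(\mu_\tau)^{w,a}$, so that $\nu_a(w)=\mu_{\tau+a}(w)\int g\,d\pi_w$. Let

$$\Lambda(w)=\log\int\exp\big(w^\top v/a-\|v\|^2/2a\big)\,\mu_\tau(dv).$$

Up to a constant, $\Lambda(w)=\log\mu_{\tau+a}(w)+\|w\|^2/2a$. Thus $\nabla^2\Lambda\preceq\lambda I$ with $\lambda=1/a+b(a)$. Consequently

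$$\log\Big\|\frac{d\pi_w}{d\pi_{w'}}\Big\|_{L_4(\pi_{w'})}=\tfrac14\Lambda(4w-3w')+\tfrac34\Lambda(w')-\Lambda(w)\le\tfrac32\lambda\|w-w'\|^2 .$$

Put $R(w)=(\int|g|^{4/3}d\pi_w)^{3/4}$. Hölder's inequality gives a Harnack inequality of the type in [25]:

$$\int|g|\,d\pi_w\le\bar R(w):=\inf_{w'}R(w')\exp\big(\tfrac32\lambda\|w-w'\|^2\big).$$

Let $m=\bar R\,\mu_{\tau+a}$. Then $|\nu_a|\le m$. Since $\bar R\le R$ and $\int R^{4/3}d\mu_{\tau+a}=1$, the mass of $m$ is at most one.

The function $\log\bar R(w)-\frac32\lambda\|w\|^2$ is an infimum of affine functions, so it is concave. Hence $m$ is $(-3\lambda-b(a))$-log-concave. Since $3\lambda+b(a)=K(a)$, the claim follows.

*Step 3: going back in time.* Let $a'>0$ and $\bar K\ge K(a')$. Apply Lemma 1 to $\nu_{a'}$ and its majorant, with

$$\kappa=-\bar K,\qquad t_1=\frac1{4\bar K},\qquad t_2=\frac1{2\bar K}.$$

Here $\theta=\log(4/3)/\log2>2/5$. Because $|\nu_{a'}|\le m$ and $m$ has mass at most one, we have

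$$\|\nu_{a'+t'}\|^2\le H(t')\le\|\nu_{a'+t'}\|\le1\qquad(t'\ge0).$$

Thus (11) gives

$$D\Big(a'+\frac1{4\bar K}\Big)\ge\frac15\,D\Big(a'+\frac1{2\bar K}\Big).\tag{15}$$

Given $a>0$, choose $\bar K=2K(a)$ and $a'=a-1/(4\bar K)$. Note that $1/(4\bar K)\le a/24$ and that $a^2K(a)$ is nondecreasing in $a$. Hence $K(a')\le(24/23)^2K(a)\le\bar K$, and (15) becomes

$$D(a)\ge D(a^+)/5,\qquad a^+=a+\frac1{8K(a)}.$$

The same two observations show that $K\ge K(a)/2$ on $[a,a^+]$. The integral of $K$ over this interval is therefore at least $1/16$. Starting from $a=t$, the iteration $a\mapsto a^+$ reaches or passes $22$ after at most

$$1+16\int_t^{22}K(a)\,da\le1+48\log(22/t)+64/\tau$$

steps. The last term is absent if $\mu$ is log-concave. Since $48\log5<78$ and $64\log5<104$, inequality (13) follows from (14). □

We now turn approximation by polynomials into approximation by sums of squares. A function with values in $[0,1]$ exceeds its square by at most $1/4$. We use this fact repeatedly, smoothing the remainder each time so that the degrees do not multiply.

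**Theorem 3** *Let $\mu$ be regular, $0<\epsilon\le1/2$, $0<\delta\le1/4$ and $\tau=\epsilon^2/4$. If $d\ge k_C(\epsilon,\log(1/\delta))$, then for every nonnegative $f\in L_4(\mu_\tau)$ there is $h\in\Sigma_d$ with*

$$\|S_\tau f-h\|_{L_2(\mu)}\le\delta\,\|f\|_{L_4(\mu_\tau)}.$$

**Proof.** Let $J=\lceil\log_2(6/\delta)\rceil$ and $t=\tau/(2J)$. Suppose first that $0\le f\le1$, and define

$$f_0=f,\qquad g_j=S_tf_j,\qquad f_{j+1}=4g_j(1-g_j).$$

All these functions take values in $[0,1]$, and $S_tf_j=g_j^2+f_{j+1}/4$. Put $\tau_j=\tau-(j+1)t$, which is at least $\tau/2$ for $j<J$. Induction gives

$$S_\tau f=\sum_{j=0}^{J-1}4^{-j}S_{\tau_j}(g_j^2)+4^{-J}S_{\tau/2}f_J .\tag{16}$$

By Theorem 2 and the assumption on $d$, there are $p_j\in\mathcal P_d$ with $\|g_j-p_j\|_{L_4(\mu_{\tau_j})}\le4^{-J}$. Jensen's and Hölder's inequalities give

$$\|S_{\tau_j}(g_j^2-p_j^2)\|_{L_2(\mu)}\le\|g_j^2-p_j^2\|_{L_2(\mu_{\tau_j})}\le3\cdot4^{-J}.$$

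The polynomial $h=\sum_j4^{-j}S_{\tau_j}(p_j^2)$ belongs to $\Sigma_d$. By (16), it is within $5\cdot4^{-J}$ of $S_\tau f$ in $L_2(\mu)$.

Now let $f\ge0$ have $\|f\|_{L_4(\mu_\tau)}=1$. The preceding case, rescaled, approximates $S_\tau\min(f,2^J)$ within $5\cdot2^{-J}$. Since $(f-2^J)_+\le2^{-J}f^2$, the remaining part of $S_\tau f$ has $L_2(\mu)$ norm at most $2^{-J}$. The total error is at most $6\cdot 2^{-J}\le\delta$. □

## 4 Approximation to the Linear Recourse Function

We apply Theorem 3 to the optimal recourse decisions and to the optimal reduced costs.

**Theorem 4** *Suppose that the recourse is complete, that (R) holds, and that $0<\epsilon\le1/2$. Let $\omega'$ be any random vector whose mixed moments agree with those of $\omega$ up to an order*

$$k\ge k_C(\epsilon,\log(4sM)).$$

*Then $|\Phi'(x)-\Phi(x)|\le\epsilon\sigma$ for every $x$.*

**Proof.** Fix $x$, and put $z=Tx-\xi_0$ and $\psi(v)=\phi(z-Bv)$. The function $|v|=\phi(Bv)+\phi(-Bv)$ is a seminorm, and $E|G|=2\sigma$. If $\sigma=0$, then $v\mapsto\phi(Bv)$ is linear and $\psi$ is affine, so the first moments suffice. Otherwise we scale $q$ to make $\sigma=1$.

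For a unit vector $e$, conditioning on $e^\top G$ gives $2=E|G|\ge\sqrt{2/\pi}\,|e|$. Hence $|v|\le3\|\Pi v\|$, where $\Pi$ is the orthogonal projection onto the row space of $B$. The rank of $\Pi$ is at most $s$. Let $a(v)=1+3\|\Pi v\|$ and $\tau=\epsilon^2/4$. By (8), (R) and the equality of second moments,

$$\|a\|_{L_4(\mu_\tau)}\le10\sqrt s,\qquad\big(E\,a(\omega')^2\big)^{1/2}\le10\sqrt{Ms}.\tag{17}$$

Choose by a fixed rule an optimal basic solution $y(v)$ and an optimal dual vertex $u(v)$ for the right-hand side $z-Bv$. These are Borel functions of at most linear growth. Let $\rho(v)=q-W^\top u(v)\ge0$. For all $v$ and $v'$,

$$\rho(v')^\top y(v)=\psi(v)-\psi(v')+u(v')^\top B(v-v')\le|v-v'|\le a(v)a(v').$$

Each term of the inner product on the left is nonnegative. If neither $y_j$ nor $\rho_j$ vanishes identically, it follows that $\lambda_j=\sup_v y_j(v)/a(v)$ is finite and positive, and that

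$$y_j\le\lambda_ja,\qquad\rho_j\le a/\lambda_j.\tag{18}$$

This scaling removes all dependence on the coefficients of the program.

Let $\delta=\epsilon/(200Ms^2)$, and let $d$ be the least degree allowed by Theorem 3. The assumption on $k$ gives $k\ge4d$. Every polynomial in $\mathcal P_{2d}$ therefore has the same mean square at $\omega'$ as at $\omega$.

For $f$ of at most linear growth, let $\hat f$ be the orthogonal projection of $S_\tau f$ onto $\mathcal P_{2d}$ in $L_2(P)$. By the preceding remark, $\hat f(\omega')$ is well defined almost surely. The map $f\mapsto\hat f$ is linear and fixes affine functions. For every affine $p$,

$$E\,\hat f(\omega')p(\omega')=E\,S_\tau f(\omega)p(\omega).\tag{19}$$

Suppose that $f\ge0$, and take $h$ from Theorem 3. This polynomial is nonnegative everywhere and belongs to $\mathcal P_{2d}$. The negative part of $\hat f$ therefore satisfies

$$\big(E\,\hat f(\omega')_-^2\big)^{1/2}\le\|\hat f-h\|_{L_2(P)}\le\|S_\tau f-h\|_{L_2(P)}\le\delta\sqrt M\,\|f\|_{L_4(\mu_\tau)}.\tag{20}$$

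Combining (17), (18) and (20) gives, for every $j$,

$$E\,\rho_j(\omega')\hat y_j(\omega')_-\le\frac{\epsilon}{2s},\qquad E\,y_j(\omega')\hat\rho_j(\omega')_-\le\frac{\epsilon}{2s}.\tag{21}$$

If $y_j$ or $\rho_j$ vanishes identically, both expectations are zero.

Put $\tilde\omega=\omega+\sqrt\tau\,G$. By convexity and sublinearity,

$$\Phi(x)\le E\psi(\tilde\omega)\le\Phi(x)+\epsilon/2.\tag{22}$$

For the upper bound, note that $W\hat y(\omega')=z-B\omega'$ almost surely. Thus

$$\psi(\omega')=u(\omega')^\top W\hat y(\omega')=q^\top\hat y(\omega')-\rho(\omega')^\top\hat y(\omega').$$

By (19), the first term on the right has expectation $E\psi(\tilde\omega)$. Then (21) and (22) give $\Phi'(x)\le\Phi(x)+\epsilon$.

For the lower bound, $\hat\rho=q-W^\top\hat u$ gives

$$\psi(\omega')=q^\top y(\omega')=\hat u(\omega')^\top(z-B\omega')+\hat\rho(\omega')^\top y(\omega').$$

By (19), the first term on the right has expectation

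$$E\,u(\tilde\omega)^\top(z-B\omega)=E\psi(\tilde\omega)+\sqrt\tau\,E\,u(\tilde\omega)^\top BG\ge\Phi(x)-\epsilon/2.$$

Here we used $u^\top BG\ge-\phi(-BG)$. By (21), the second term has expectation at least $-\epsilon/2$. Hence $\Phi'(x)\ge\Phi(x)-\epsilon$. □

The proof treats each $x$ separately. It therefore also covers a technology matrix that is affine in $\omega$, with $B$ and $\sigma$ then depending on $x$.

**Corollary 1** *Under the assumptions of Theorem 4, every solution of (1) with $\Phi'$ in place of $\Phi$ is $2\epsilon\sigma$-optimal for (1). There is a single distribution for $\omega'$, with at most $\binom{N+k}{k}$ scenarios, that has this property for all programs with complete recourse and at most $s$ second-stage variables.*

**Proof.** The first statement follows because the bound is uniform in $x$. The second follows from Tchakaloff's theorem [2]: finite moments up to order $k$ can be reproduced by a probability measure with at most $\dim\mathcal P_k$ atoms. □

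The remaining results and examples often use the recourse problem

$$\min\{y_0:\ y_0-y_i=z_i\ (i=1,\dots,r),\ y\ge0\}=\max(0,z_1,\dots,z_r).\tag{23}$$

It has $s=r+1$. If the rows of $B$ have norm at most one, then $\sigma\le\sqrt{2\log(r+1)}$.

**Corollary 2** *Suppose that (R) holds with $\mu$ log-concave. Let $\|e_i\|\le1$ and $b_i\in\Re$ for $i=1,\dots,r$, and let $0<\lambda\le1/2$. If $\omega'$ has the mixed moments of $\omega$ up to an order at least $(\log(4rM)/\lambda)^C$, then*

$$\Pr(e_i^\top\omega\le b_i-\lambda\ \forall i)-\lambda\ \le\ \Pr(e_i^\top\omega'\le b_i\ \forall i)\ \le\ \Pr(e_i^\top\omega\le b_i+\lambda\ \forall i)+\lambda .$$

**Proof.** Let $Z=\max_i(e_i^\top\omega-b_i)$, and define $Z'$ likewise. Apply Theorem 4 to (23) with $\epsilon=\lambda^2/\sqrt{8\log(r+1)}$. This gives $|E(Z-t)_+-E(Z'-t)_+|\le\lambda^2/2$ for every $t$. Hence

$$\lambda\Pr(Z'>0)\le E(Z'+\lambda)_+-EZ'_+\le\lambda\Pr(Z>-\lambda)+\lambda^2,$$

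which is the first inequality. The second follows in the same way from $\lambda\Pr(Z>\lambda)\le EZ_+-E(Z-\lambda)_+$. □

The function (10) extracts an approximation directly from the moments, without constructing scenarios. Let $W_j$ be column $j$ of $W$. Choose $\beta\ge1$ so that every basic solution of $Wy=z$, for every $z$, satisfies $\|W_j\|\,|y_j|\le\beta\|z\|$ for all $j$.

**Theorem 5** *Suppose that the recourse is complete, that (R) holds, and that $0<\epsilon,\delta\le1/2$. If $d\ge k_C(\epsilon,\log(4sM\beta/\delta))$, then for every $x$,*

$$\Phi(x)\le\Psi_d(x)\le\Phi(x)+\epsilon\sigma+\delta\alpha\big(\|Tx-\xi_0\|+\|B\|_F\big).$$

**Proof.** For $h\ge0$, sublinearity gives $\phi(Tx-\xi)\le q^\top h+\alpha\|Wh-Tx+\xi\|$. Taking expectations proves the first inequality.

Let $z$, $\tau$ and $y(v)$ be as in the proof of Theorem 4, and put $\bar y=S_\tau y$. Then $W\bar y(v)=z-Bv$. As in (22), $E\,q^\top\bar y(\omega)\le\Phi(x)+\epsilon\sigma/2$.

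If $y_j\equiv0$, take $h_j=0$. Otherwise complementary slackness gives $|q_j|\le\alpha\|W_j\|$, and we take $h_j$ from Theorem 3 with accuracy $\delta'=\delta/(6s\beta\sqrt M)$. By (8), replacing $\bar y$ by $h$ increases the objective in (10) by at most

$$2\alpha\sum_j\|W_j\|\,\|h_j-\bar y_j\|_{L_2(P)}\le2\alpha s\beta\sqrt M\,\delta'\big(\|z\|+3\|B\|_F\big).$$

This proves the second inequality. □

Two examples show the limits of Theorem 4. Both use (23) with $Tx=\xi_0$.

**Example 1.** An order proportional to $\log s$ is necessary, even for the normal distribution. Let $k\ge4$ and $N=400k$, and let $\omega$ be standard normal. By Tchakaloff's theorem, some $\omega'$ with at most $\binom{401k}{k}\le e^{7k}-1$ atoms has the same moments up to order $k$.

Take as the rows of $-B$ the unit vectors in the directions of the nonzero atoms. Then $s\le e^{7k}$ and $\Phi(x)=\sigma\le\sqrt{14k}$. Hölder's inequality gives

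$$\Phi'(x)=E\|\omega'\|\ge\frac{(E\|\omega'\|^2)^{3/2}}{(E\|\omega'\|^4)^{1/2}}=\frac{N}{\sqrt{N+2}}\ge\sqrt{N/3}\ge3\sigma .$$

The error is thus at least $2\sigma$, although $k\ge(\log s)/7$ and $k=N/400$.

**Example 2.** Regularity cannot be replaced by subgaussian tails. Let $N$ be large, $n=\lfloor N^{1/8}\rfloor$ and $a=\sqrt{\log N}$.

By [23], there is an absolute $c_0>0$ such that no polynomial of degree at most $c_0\sqrt n$ approximates $\min(j,1)$ within $1/3$ on $\{0,\dots,n\}$. Linear programming duality then gives two distributions on this set whose moments agree up to that order and whose masses at zero differ by at least $2/3$.

Draw $j$ from either distribution and choose $j$ of the $N$ coordinates uniformly. Set these coordinates to $a$ and the others to zero. Call the two resulting vectors $\omega$ and $\omega'$. Given $j$, a mixed moment of order $k$ is a polynomial in $j$ of degree at most $k$. So $\omega$ and $\omega'$ share their moments up to order $c_0\sqrt n$, which is a fixed power of $s=N+1$. Yet for $B=-I$,

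$$|\Phi'(x)-\Phi(x)|\ge2a/3\ge\sigma/3.$$

To check the tails, fix a unit vector $e$. The coordinates with $|e_i|\le1/(an)$ contribute at most one to $|e^\top\omega|$. There are at most $a^2n^2$ other coordinates, and any $l$ of them contribute at most $a\sqrt l$. The probability that at least $l$ of them are chosen is at most $(a^2n^3/N)^l\le N^{-l/2}$. Hence

$$\Pr(|e^\top\omega|>1+t)\le e^{-t^2/2}\qquad(t\ge0),$$

and the same bound holds for $\omega'$.

## 5 Conclusions

For complete recourse, a regular distribution and fixed $\epsilon$, moments of order polylogarithmic in $s$ determine the expected recourse within $\epsilon\sigma$. When the distribution is also log-concave, the order is polynomial in $1/\epsilon$. Under these assumptions, Theorem 5 supplies an approximation from known moments of the kind anticipated in [4].

All mixed moments up to the stated order must be matched exactly, and their number is quasi-polynomial in $N$ and $s$. The results therefore do not justify matching only a few marginal moments. We do not know whether order $O(\log s)$ suffices at fixed accuracy, or whether the factor $e^{C/\epsilon^2}$ is needed without log-concavity. Log-concave distributions that do not satisfy (R) after rescaling are not covered.
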